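# Optimum Bit Labeling for Sparse GSSK Transmission with Hard-Decision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectors for generalized space-shift keying (GSSK), such as the Box-LASSO, are analyzed through their element error rate (EER), which counts wrong antennas. We study the smallest bit error rate (BER) that a labeling of the constellation can obtain from a given EER. Let $k\to\infty$ of $n\ge2k$ antennas be active. Suppose the detector makes hard decisions with permutation-symmetric errors, and that its EER tends to $\varepsilon\in(0,1)$. We show that every one-to-one labeling with $(1-o(1))\log_2\binom nk$ bits has BER at least $\Gamma(\varepsilon)-o(1)$. Here $\Gamma(\varepsilon)$ is the least error in guessing a balanced Boolean function of independent variables, each erased with probability $\varepsilon$. The bound is attained when $k/n\to0$ and there are $O(k)$ false alarms. We prove that $\Gamma(\varepsilon)=(2^\varepsilon-1)/2$ for all $\varepsilon$ below an unspecified absolute constant, and whenever $1/\varepsilon$ is an integer. In these cases, a Bloom filter is an asymptotically optimum demapper in the sparse regime. The closed form fails at $\varepsilon=3/4$.

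**Index Terms:** GSSK, bit labeling, bit error rate, Bloom filter, multiple descriptions, isoperimetry, massive MIMO.

## I. Introduction

Generalized space-shift keying [2] signals by switching on $k$ of $n$ transmit antennas, and so carries about $\log_2\binom nk$ bits per channel use. Alrashdi et al. [1] analyzed the Box-LASSO decoder for this modulation. They tuned its regularizer, the power allocation and the training duration using the element error rate
$$
\mathrm{EER}=\frac Jk+\frac{J'}{n-k},\tag{1}
$$
where $J$ is the number of missed active antennas and $J'$ is the number of false alarms. The link, however, delivers bits. How many bits a wrong antenna corrupts depends on the labeling, which assigns bit strings to activation patterns. We ask for the best labeling and its BER.

Earlier work follows three lines. The first is labeling design. Gray labelings are optimum for the classical scalar constellations [3]. For large GSSK constellations, the combinadic labeling [4] is efficient but has no BER guarantee. Hamming-Lipschitz maps have been studied in compression [5], [6] and in combinatorics [7].

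The second is multiple-description coding without excess rate. Split uniform bits into two descriptions of rate $1/2$. If one is lost, the least error rate is $(\sqrt2-1)/2$, by the work of Witsenhausen [8] and of Berger and Zhang [9]. Ahlswede [10] treated general sources with two descriptions. Achievable schemes are given in [11], [12].

The third is the recovery of Boolean functions after erasures, studied mainly for uniform binary inputs [13], [14]. Majority functions have also been used to build codes that degrade gracefully [15].

### A. Contributions

For symmetric hard-decision detectors and asymptotically full-rate labelings, we obtain the following.

- We prove the lower bound $\Gamma(\varepsilon)$ for all labelings and demappers, at every sparsity level. The codebook may be an arbitrary subset of the constellation.
- We show that this bound is the exact optimum when $k/n\to0$ and there are $O(k)$ false alarms.
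- We prove that, for every sufficiently small erasure probability, no balanced function on a finite product space beats the OR of many rare events. This gives the optimum BER in closed form on a whole interval.

The two-variable balanced case of our Lemma 1 is due to Witsenhausen [8]. As far as we recall, he also considered the value $(2^{1/M}-1)/2$ for $M$ channels of which one fails. We therefore claim no priority for the values of $\Gamma$ at $\varepsilon=1/M$.

### B. Organization

Section II sets up the problem, and Section III states the main results. Section IV treats the Box-LASSO and the Bloom-filter labeling. Section V lists what remains open. The proofs are in the Appendix.

### C. Notations

We write $[M]=\{1,\dots,M\}$ and $d_H$ for Hamming distance. Entropies are in bits. For an event $O$, $\mathbb E[Y;O]=\mathbb E[Y\mathbf 1_O]$. The letters $C,c$ denote positive absolute constants that may change between lines.

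## II. Problem Setup

### A. System Model

The transmitter sends $\mathbf s\in\{0,1\}^n$ of weight $k$. The channel and detector together produce a hard decision $\hat{\mathbf s}\in\{0,1\}^n$.

A *labeling* consists of a codebook $\mathcal C$ of $2^b$ weight-$k$ words and a bijection $U:\mathcal C\to\{0,1\}^b$. A *demapper* is any map $\psi:\{0,1\}^n\to\{0,1\}^b$. A sequence of labelings has *full rate* if $b/\log_2\binom nk\to1$.

### B. Technical Assumptions

**Assumption 1.** $k\le n/2$ and $k\to\infty$.

**Assumption 2.** The law of $(J,J')$ does not depend on $\mathbf s$. Given $\mathbf s,J,J'$, the misses and false alarms are independent uniform subsets of the active and inactive antennas, respectively.

**Assumption 3.** The EER converges in probability to $\varepsilon\in(0,1)$.

The next assumption is used only where stated.

**Assumption 4 (Sparse regime).** $k/n\to0$, and $J'/k$ is bounded in probability.

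### C. Figures of Merit

**Bit error rate.** With $\mathbf s$ uniform on $\mathcal C$,
$$
\mathrm{BER}:=\frac1b\,\mathbb E\,d_H\big(U(\mathbf s),\psi(\hat{\mathbf s})\big).
$$

**Erasure error of one bit.** Let $X_1,\dots,X_M$ be independent variables on finite alphabets, and let $f(X)\in\{0,1\}$. For an erased set $E\subseteq[M]$, put
$$
D_E(f):=\min_g\mathbb P[f(X)\ne g(X_{E^c})].
$$
Let $D_\varepsilon(f)$ be its mean when each index lies in $E$ independently with probability $\varepsilon$. Define
$$
\Gamma(\varepsilon):=\inf\{D_\varepsilon(f):\ \mathbb Ef=1/2\},\tag{2}
$$
where the infimum also runs over $M$ and the laws of the $X_i$.

## III. Main Results

### A. Performance Characterization

The first theorem reduces the labeling problem to the one-bit problem (2).

**Theorem 1.** Let Assumptions 1–3 hold.

(a) Every sequence of full-rate labelings and demappers satisfies $\liminf\mathrm{BER}\ge\Gamma(\varepsilon)$.

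(b) If Assumption 4 also holds, some such sequence satisfies $\mathrm{BER}\to\Gamma(\varepsilon)$.

*Proof.* See Appendices E and F. ∎

The second theorem evaluates $\Gamma$.

**Theorem 2.** (a) For every $\varepsilon\in(0,1)$,
$$
\frac{2^{1/\lceil1/\varepsilon\rceil}-1}{2}\le\Gamma(\varepsilon)\le\frac{2^\varepsilon-1}{2}.
$$
(b) There is an absolute constant $\varepsilon_0>0$ such that $\Gamma(\varepsilon)=(2^\varepsilon-1)/2$ for all $\varepsilon\le\varepsilon_0$.

*Proof.* See Appendices B–D. ∎

**Corollary 1 (Optimum BER).** Let Assumptions 1–4 hold. If $\varepsilon\le\varepsilon_0$ or $1/\varepsilon$ is an integer, the least asymptotic BER of full-rate GSSK is
$$
\mathrm{BER}_\star=\frac{2^\varepsilon-1}{2}.\tag{3}
$$

**Remark 1 (The natural labeling).** One may activate one antenna in each of $k$ sections and label it by its binary index. A miss then randomizes the bits of its section, which gives BER $\varepsilon/2$ even without false alarms. As $\varepsilon\to0$, the optimum is smaller by the factor $\ln2$.

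**Remark 2 (Large EER).** Formula (3) does not hold for all $\varepsilon$. Take $f$ to be the majority of many uniform bits, and guess the majority of the visible ones. The central limit theorem gives $\Gamma(\varepsilon)\le\pi^{-1}\arcsin\sqrt\varepsilon$. Hence $\Gamma(3/4)\le1/3<(2^{3/4}-1)/2$.

### B. Numerical Illustrations

The table evaluates the closed forms. The last column is the rate-distortion bound $h^{-1}(\varepsilon)$ for a channel that loses a fraction $\varepsilon$ of the information, where $h$ is binary entropy. That bound ignores the requirement that the labeling be one-to-one.

| $\varepsilon$ | Natural labeling | Optimum (3) | $h^{-1}(\varepsilon)$ |
|---|---|---|---|
| 1/2 | 0.250 | 0.2071 | 0.110 |
| 1/4 | 0.125 | 0.0946 | 0.042 |
| 1/10 | 0.050 | 0.0359 | 0.013 |
| 1/100 | 0.005 | 0.00348 | 0.00086 |

## IV. GSSK Modulated Massive MIMO Systems

### A. Bit Errors of the Box-LASSO

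In [1], the receiver observes $\mathbf r=\sqrt{P_d/n}\,\mathbf H\mathbf s+\mathbf v$, with i.i.d. Gaussian channel and noise. It forms the linear minimum mean square error estimate $\widehat{\mathbf H}$ from orthogonal pilots and solves
$$
\min_{\mathbf x\in[0,1]^n}\big\|\sqrt{P_d/n}\,\widehat{\mathbf H}\mathbf x-\mathbf r\big\|_2^2+\gamma P_d\|\mathbf x\|_1 .
$$
It then thresholds the solution or keeps its $k$ largest entries.

The column pairs of $(\mathbf H,\widehat{\mathbf H})$ are i.i.d., and the program treats all antennas alike. Assumption 2 therefore holds if ties are broken symmetrically. Theorem 1(a) converts a limiting EER, such as that of [1, Proposition 1], into a BER lower bound for every full-rate labeling. Since $\Gamma$ is nondecreasing, parameters that minimize the EER within the sparse regime also minimize the optimum BER.

### B. The Bloom-Filter Labeling

A Bloom filter [16] is specified by antenna sets $B_1,\dots,B_b$ and outputs
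$$
\psi_t(\hat{\mathbf s})=\max_{a\in B_t}\hat s_a,\qquad t\in[b].\tag{4}
$$
It can be used at the standard GSSK rate, with no bit given up.

**Proposition 1.** Let Assumptions 1–4 hold, with $J'/k\to\varphi$ in probability. There are labelings with $b=\lfloor\log_2\binom nk\rfloor$ and demappers of the form (4) such that
$$
\limsup\mathrm{BER}\le\tfrac12-2^{-\varphi}\big(1-2^{\varepsilon-1}\big).\tag{5}
$$

*Proof.* See Appendix F. ∎

For $\varphi=0$, the right side of (5) equals (3). For the $k$-largest rule, $\varphi=\varepsilon$ and it equals $1-2^{-\varepsilon}$, which is less than twice (3).

**Remark 3 (Removing false alarms).** Apply Proposition 1 to only $\lfloor n/\log_2(n/k)\rfloor$ antennas, and let the demapper ignore the rest. The rate remains full, and only $o(k)$ false alarms are seen. Thus a Bloom filter attains (3) under the hypotheses of Corollary 1.

## V. Conclusion and Future Work

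We determined the optimum BER of full-rate sparse GSSK under symmetric hard decisions with $O(k)$ false alarms. It equals $\Gamma(\varepsilon)$, which is $(2^\varepsilon-1)/2$ for small $\varepsilon$ and for reciprocals of integers.

Several questions remain. We did not compute $\varepsilon_0$, and we conjecture that (3) holds for all $\varepsilon\le1/2$. For fixed $k/n$ we proved only the lower bound. At exactly the standard rate with $\varphi>0$, our bounds do not match. The labelings are obtained by random selection, and soft-decision demappers are not covered.

## Appendix

### A. Technical Tools

We discard letters of probability zero. Write $f=\sum_Sf_S$ for the orthogonal (Hoeffding) decomposition of a function of independent variables. Put $f_i=f_{\{i\}}$ and $W(f)=\sum_{|S|\ge2}\|f_S\|_2^2$. For Boolean $f$ and $p=\mathbb E[f\mid X_{E^c}]$,
$$
D_E(f)=\mathbb E\min(p,1-p)\ge\mathbb E\,p(1-p)=\sum_{S\cap E\ne\emptyset}\|f_S\|_2^2.\tag{6}
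$$
In particular, $D_\varepsilon(f)\ge\varepsilon\operatorname{Var}f$.

Using an extra independent coin, any $f$ can be balanced by changing it on an event of probability $|\mathbb Ef-1/2|$. Hence
$$
D_\varepsilon(f)\ge\Gamma(\varepsilon)-|\mathbb Ef-1/2|.\tag{7}
$$

For $\varepsilon'<\varepsilon$, couple the erased sets coordinatewise so that $E'\subseteq E$. A fixed set $S$ meets $E$ but not $E'$ with probability at most $1-\varepsilon'/\varepsilon$. The two conditional means of $f$ therefore differ by at most this amount in mean square. Thus
$$
0\le\Gamma(\varepsilon)-\Gamma(\varepsilon')\le\sqrt{1-\varepsilon'/\varepsilon}.\tag{8}
$$

We also use Marton's inequality [17]: a random $Y\in\{0,1\}^b$ can be coupled with a uniform $Y'$ so that $\mathbb E\,d_H(Y,Y')\le\sqrt{b\,(b-H(Y))}$.

### B. Erasing One Variable (Proof of Theorem 2(a))

For $a\in[0,1]$, let $u=\max(a,1-a)$ and $F_M(a)=M(u^{1-1/M}-u)$. This function is concave, symmetric about $1/2$, and zero at $0$ and $1$. It is nonincreasing in $M$, and $F_1(a)=\min(a,1-a)$. The induction below is in the style of Bollobás and Leader [18].

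**Lemma 1.** Every Boolean $f$ of $M$ independent variables satisfies $\sum_iD_{\{i\}}(f)\ge F_M(\mathbb Ef)$.

*Proof.* Equality holds for $M=1$. For $M\ge2$, let $a=\mathbb Ef\in(0,1)$ and $Z=\mathbb E[f\mid X_1]$. Let $m$ be the mean of the best guess made without $X_1$. Then $D_{\{1\}}(f)\ge\mathbb E|Z-m|$. Induction, conditional on $X_1$, gives
$$
\sum_iD_{\{i\}}(f)\ge\mathbb E\big[|Z-m|+F_{M-1}(Z)\big].
$$
The integrand is concave on $[0,m]$ and on $[m,1]$. Among laws of mean $a$, its expectation is therefore minimized on $\{0,m,1\}$. By linearity in the weights, two atoms suffice.

The atoms $\{0,1\}$ give $(1-a)m+a(1-m)\ge F_1(a)\ge F_M(a)$. By symmetry, it remains to treat $\{m,1\}$ with $m\le a$. The expectation is then
$$
V(a)=a-m+\frac{1-a}{1-m}F_{M-1}(m).
$$
If $a\le1/2$, the arithmetic-geometric mean inequality gives
$$
V(a)=(1-m)+(M-1)(1-a)(1-m)^{-1/(M-1)}-M(1-a)\ge F_M(a).
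$$
If $a>1/2$, put $a'=\max(m,1/2)$. We have $V(a')\ge F_M(a')$, either by the last display or because $V(m)=F_{M-1}(m)$. On $[a',1]$, $V$ is nondecreasing and $F_M$ is nonincreasing. Hence $V(a)\ge F_M(a)$. ∎

Given a balanced $f$, color its variables independently and uniformly with $M=\lceil1/\varepsilon\rceil$ colors. Treat each color class as one variable. Averaging Lemma 1 over the coloring gives
$$
D_\varepsilon(f)\ge D_{1/M}(f)\ge F_M(1/2)/M=(2^{1/M}-1)/2.
$$

For the upper bound, take the OR of $M$ Bernoulli($q$) bits with $(1-q)^M=1/2$. The OR of the visible bits errs with probability $(1-(1-\varepsilon)q)^M-1/2$. This tends to $(2^\varepsilon-1)/2$ as $M\to\infty$. ∎

### C. Two Stability Lemmas

**Lemma 2.** Let $\mathbb Ef=1/2$ and $\sum_iD_{\{i\}}(f)\le\frac12\ln2+\delta$, where $\delta$ is below a small absolute constant. There are $v\in\{0,1\}$ and a product set $Q=\prod_iQ_i$ such that
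$$
\mathbb P[\{f=v\}\,\triangle\,Q]\le C\delta,\qquad\sum_i\mathbb P[X_i\notin Q_i]^2\le C\delta.
$$

*Proof.* Let $F(a)=-u\ln u$, where $u=\max(a,1-a)$. On $[0,1/2)$ we have $F'(a)=1+\ln(1-a)\in[0.3,1]$. Also $F''\le-1$ away from $1/2$, where the slope drops by more than $0.6$.

For $m\le1/2$, let $\ell_m$ be the tangent at $m$, using the left slope at $1/2$. Note that $\ell_m(1)=1-m$. For all $z\in[0,1]$,
$$
\ell_m(z)-F(z)\ge\tfrac12(z-m)^2+0.6\,(z-\tfrac12)_+,\tag{9}
$$
$$
\sigma_m(z):=F(z)+|z-m|-\ell_m(z)\ge0.3\,|z-m|(1-z).\tag{10}
$$
For $z\ge m$, (10) follows from strong concavity and $\sigma_m(m)=\sigma_m(1)=0$. For $z\le m$, it follows from $0.3\le F'\le1$.

*Step 1: Slack.* Write $\mathbb E_i$ for expectation given $X_{<i}$. Let $Z_i=\mathbb E[f\mid X_{\le i}]$, let $g_i$ be the best guess without $X_i$, and let $m_i=\mathbb E_ig_i$. Put
$$
s_i=\mathbb E_i\big[|f-g_i|+F(Z_i)\big]-F(Z_{i-1}).
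$$
Telescoping gives $\sum_i\mathbb Es_i\le\delta$. Supp\ose $m_i\le1/2$; the other case follows by complementing $f$ and $g_i$. Then
$$
s_i=\mathbb E_i\big[|f-g_i|-|Z_i-m_i|\big]+\mathbb E_i\sigma_{m_i}(Z_i)+\big[\ell_{m_i}(Z_{i-1})-F(Z_{i-1})\big].
$$
All three terms are nonnegative. The first remains nonnegative conditional on $X_i$.

Call the letter $X_i$ *ordinary*, given $X_{<i}$, if $|Z_i-m_i|\le1/4$. Let $O_i$ be this event and $q_i=\mathbb E_i\mathbf 1_{O_i^c}$. By (10),
$$
\mathbb E_i[|Z_i-m_i|;O_i]\le\mathbb E_i[|f-g_i|;O_i]\le Cs_i,\tag{11}
$$
and $\mathbb E_i[1-Z_i;O_i^c]\le Cs_i$. It follows that
$$
|1-Z_{i-1}-(1-q_i)(1-m_i)|\le Cs_i.
$$
Put $u_i=\max(Z_i,1-Z_i)$. Combining the last bound with (9) and $s_i\le2$ yields
$$
q_i^2\le Cs_i,\qquad u_{i-1}\le(1-q_i)u_i+|Z_i-m_i|+Cs_i.\tag{12}
$$
Since $|Z_i-m_i|+1-Z_i\ge1/2$, we also have
$$
q_i\le2\,\mathbb E_i|f-g_i|+Cs_i.\tag{13}
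$$
Inequalities (11)–(13) are invariant under complementation, so they hold for every $m_i$.

*Step 2: A product set.* Let $O=\bigcap_iO_i$. By (13), $\mathbb P[O]\ge1-\ln2-C\delta\ge1/4$. Let $Q(X)$ be the product of the sets of letters that are ordinary given the successive prefixes of $X$. Its measure is $\prod_i(1-q_i)$. On $O$, iterating (12) with $u_0=1/2$ and $u_M=1$ gives
$$
\prod_i(1-q_i)\ge\tfrac12-R,\qquad R=\sum_i\big(|Z_i-m_i|\mathbf 1_{O_i}+Cs_i\big),
$$
and $\mathbb ER\le C\delta$.

Let $X'$ be an independent copy of $X$, and put $Y^i=(X_{\le i},X'_{>i})$. The points $Y^{i-1}$ and $Y^i$ each have the law of $X$, and they share the value of $g_i$. If $X\in O$ and $X'\in Q(X)$, both have an ordinary $i$th letter. Hence (11) gives
$$
\mathbb P[X\in O,\ X'\in Q(X),\ f(X')\ne f(X)]\le2\sum_i\mathbb E[|f-g_i|;O_i]\le C\delta.
$$
Choose $x\in O$ at which $R$, $\sum_iq_i^2$ and $\mathbb P[X'\in Q(x),f(X')\ne f(x)]$ are all at most $C\delta$. Then $Q=Q(x)$ and $v=f(x)$ satisfy the claim, because $\mathbb P[f=v]=1/2$. ∎

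The next lemma is a small-set version of the Friedgut–Kalai–Naor theorem [19], in the spirit of [20]. Its proof uses Hoffmann-Jørgensen's stopping argument.

**Lemma 3.** Let $t$ be Boolean with mean $q$.

(a) Some product set differs from $\{t=0\}$ on an event of probability at most $C(W(t)+q^2)$.

(b) If $\mathbb E[t\mid X_i]\le4/5$ for every $i$ and every letter, then $q\le C(W(t)+q^2)$.

*Proof.* We may assume $q\le0.1$. Let $T_i=\{t_i\ge1/2\}$, $T=\bigcup_iT_i$ and $L=\sum_it_i$. Since $\sum_i\|t_i\|_2^2\le q$, we have $\sum_i\mathbb P[T_i]\le4q$. Outside an event of probability $100W(t)$, we have $|t-q-L|\le0.1$. Work outside that event.

If $t=0$ and $T_i$ occurs, then $L-t_i\le-0.4$. By independence and Chebyshev's inequality, this has total probability at most $25q^2$.

If $t=1$ and $T$ does not occur, then $L\ge0.8$. The first partial sum to reach $0.1$ is below $0.6$, so the later terms add at least $0.2$. By Kolmogorov's and Chebyshev's inequalities, this has probability at most $100q\cdot25q$. This proves (a), with the product set $T^c$.

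Under the hypothesis of (b), Bonferroni's inequality gives $\mathbb P[t=0,T]\ge\frac15\sum_i\mathbb P[T_i]-8q^2$. Combine this with (a) and $q\le\mathbb P[T]+\mathbb P[t\ne\mathbf 1_T]$. ∎

### D. Exact Optimality (Proof of Theorem 2(b))

Suppose the claim fails. Then there are balanced functions $f$, along a sequence $\varepsilon\to0$, with $D_\varepsilon(f)<(2^\varepsilon-1)/2$.

*Step 1: Approximation by a product set.* Color the variables with $M=\lceil1/\varepsilon\rceil$ colors as in Appendix B. The sum of the errors for erasing one color, minus $\frac12\ln2$, is nonnegative by Lemma 1 and has mean $O(\varepsilon)$. The sum of $\|f_S\|_2^2$ over monochromatic $S$ with $|S|\ge2$ has mean at most $1/M$. Fix a coloring for which both quantities are $O(\varepsilon)$.

Apply Lemma 2 to the color classes, complementing $f$ if necessary. Then $A=\{f=0\}$ is within $O(\varepsilon)$ of a product $Q'=\prod_jQ'_j$ over colors, and $\sum_j(1-\mathbb P[Q'_j])^2=O(\varepsilon)$.

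For $S$ within color $j$, the component $(\mathbf 1_{Q'})_S$ equals $(\mathbf 1_{Q'_j})_S$ times a factor in $[1/3,1]$. Parseval's identity therefore gives $\sum_jW(\mathbf 1_{Q'_j})=O(\varepsilon)$. It also gives $\max_i\|f_i\|_2=o(1)$ over the original variables. Applying Lemma 3(a) within each color shows that $A$ is within $O(\varepsilon)$ of a product set in the original variables.

*Step 2: The best product set.* Among product sets in the original variables, choose $Q=\prod_iQ_i$ to minimize $x+4y$, where
$$
x=\mathbb P[Q\setminus A],\qquad y=\mathbb P[A\setminus Q].
$$
Then $x,y=O(\varepsilon)$, and $\nu:=\mathbb P[Q]=1/2+x-y$. Put $q_i=\mathbb P[X_i\notin Q_i]$. Since $\|(\mathbf 1_Q)_i\|_2^2=\nu^2q_i/(1-q_i)$, Step 1 gives $\max_iq_i=o(1)$.

Consider the slab where $X_i=z$ and $X_j\in Q_j$ for all $j\ne i$. Let $\eta$ be the conditional probability of $A$ in it. Adding or removing $z$ cannot improve $Q$, so
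$$
\eta\ge1/5\ \text{ if }z\in Q_i,\qquad\eta\le1/5\ \text{ if }z\notin Q_i.\tag{14}
$$
Call $i$ a *hit* if $X_i\notin Q_i$. Let $y_1$ be the part of $y$ with exactly one hit. We count the errors of the best guess on two disjoint events.

*Step 3: Exactly one hit, which is visible.* Conditional on its slab, the other variables are independent. By (6) and (14), any guess errs with probability at least $\varepsilon\eta(1-\eta)\ge\frac45\varepsilon\eta$. This event contributes at least $\frac45\varepsilon(1-\varepsilon)y_1$.

*Step 4: No visible hit.* Replace $f$ by $1$ outside $Q$. On this event, the replacement changes the error by at most $\varepsilon y_1+\varepsilon^2(y-y_1)$.

Let $t$ be $f$ restricted to $Q$, with the conditional product law. Put
$$
r=\mathbb E[t\mid X_{E^c}],\qquad w=\prod_{i\in E}(1-q_i)^{-1},\qquad d=\min(w-1,1).
$$
Given $E$, the event of no visible hit has probability $\nu w$. Given also the visible letters, the modified function is zero with probability $(1-r)/w$. Its error on this event is therefore at least
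$$
\nu\,\mathbb E\min(r+w-1,\,1-r)\ge\nu\,\mathbb E\big[d(1-r)+(1-d)r(1-r)\big].
$$
By (6), the right side equals
$$
(\nu-x)\,\mathbb Ed+\nu\sum_S\|t_S\|_2^2\ \mathbb E[1-d;\,S\cap E\ne\emptyset].\tag{15}
$$

Jensen's inequality gives $\mathbb Ew\ge\nu^{-\varepsilon}$. Since $\max_iq_i=o(1)$, we have $\mathbb E(\ln w)^2=o(\varepsilon)$, so $\mathbb P[w>2]=o(\varepsilon)$. Also $w-2\le1/\nu-2\le5y$. Hence
$$
\mathbb Ed\ge\nu^{-\varepsilon}-1-o(\varepsilon)\,y.
$$

Next, $d\le\log_2w$. So $d$ has conditional mean $o(1)$, uniformly, given the erasure status of any two indices. Consequently,
$$
\mathbb E[1-d;\,S\cap E\ne\emptyset]\ge(1-o(1))\,\varepsilon\min(|S|,2).
$$
The second term of (15) is thus at least $(1-o(1))\varepsilon\nu(\operatorname{Var}t+W(t))$. Since $\mathbb Et=x/\nu=o(1)$, Lemma 3(b) and (14) bound this below by $(1+c-o(1))\varepsilon x$.

*Step 5: Comparison.* Let $G(z)=z^{1-\varepsilon}-z$. Steps 3 and 4 give
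$$
D_\varepsilon(f)\ge G(\nu)+(1+c-\ln2-o(1))\,\varepsilon x-(\tfrac15+o(1))\,\varepsilon y.
$$
The function $G$ is concave, so $G(\nu)\ge G(1/2)+G'(\nu)(x-y)$. Moreover, $G'(\nu)=-(1-\ln2+o(1))\varepsilon$. Therefore
$$
D_\varepsilon(f)\ge\frac{2^\varepsilon-1}{2}+(c-o(1))\,\varepsilon x+(\tfrac45-\ln2-o(1))\,\varepsilon y.
$$
Since $\ln2<4/5$, this is a contradiction. ∎

### E. The Converse (Proof of Theorem 1(a))

The entries of a random codeword are dependent, so (2) does not apply directly. We first pass to an erasure channel, and then find a product space inside the codebook.

Fix a small $\delta>0$ and put $\varepsilon'=\varepsilon-4\delta$. Let $E\subseteq[M]$ contain each index independently with probability $\varepsilon'$. Fix $M$ so large that $e:=|E|/M\le\varepsilon-3\delta$ with probability at least $1-\delta$.

*Step 1: Reduction to erasures.* Independently of $\mathbf s$, draw $(J,J')$ and put $\alpha=J/k$ and $\beta=J'/(n-k)$. Color the antennas independently and uniformly with $M$ colors. Draw a word $\mathbf z$ with i.i.d. Bernoulli($p$) entries, where
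$$
p=\begin{cases}0,&\beta<\delta,\\1,&\beta\ge\delta>\alpha,\\\beta/(\alpha+\beta),&\text{otherwise.}\end{cases}
$$
An auxiliary receiver knows these quantities, $E$, and the entries of $\mathbf s$ with colors outside $E$. It is also told the list $V(\mathbf s)$ of overlaps of $\mathbf s$ and $\mathbf z$ within each color. This list takes at most $(n+1)^M$ values.

The receiver fills the erased entries with $\mathbf z$. From $V$, it knows the resulting numbers $J_0,J_0'$ of misses and false alarms. It then flips uniformly chosen visible entries to bring these numbers up to $J,J'$.

By the law of large numbers,
$$
J_0/k=e(1-p)+o(1),\qquad J_0'/(n-k)=ep+o(1)
$$
in probability. Suppose $e\le\varepsilon-3\delta$. With probability tending to one, each ratio is either exactly zero or below its target, $\alpha$ or $\beta$, by a fixed margin. There are also enough visible entries, because $\alpha+ep$ and $\beta+e(1-p)$ are at most $\alpha+\beta\to\varepsilon<1$.

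The procedure thus succeeds with probability at least $1-\delta-o(1)$. Success is invariant under permutations preserving $\mathbf s$. Given success and $\mathbf s,J,J'$, the error sets are therefore uniform, as in Assumption 2. Applying $\psi$ gives an error rate at most $\mathrm{BER}+2\delta$ for large $n$.

Fix all auxiliary randomness except $E$ so that this bound still holds. By Markov's inequality, at least a fraction $\delta/2$ of the codewords have error rate at most $\mathrm{BER}+3\delta$, averaged over $E$. Let $\mathcal G$ be a largest subset of these on which $V$ is constant.

*Step 2: A box in the codebook.* Let $P$ be the i.i.d. Bernoulli($k/n$) law. Each weight-$k$ word has mass between $(n+1)^{-1}\binom nk^{-1}$ and $2^{-b}$. Full rate and $\log n=o(b)$ give $P(\mathcal G)\ge2^{-o(b)}$.

Fix $N\ge M/\delta^2$. For each color, draw $N$ independent samples from the marginal of $P$ on that color. Choosing one sample per color gives words $\mathbf s^\omega$, $\omega\in[N]^M$. As in Erdős's box argument [21], applying Jensen's inequality once per color gives
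$$
\mathbb P[\text{all }\mathbf s^\omega\in\mathcal G]\ge P(\mathcal G)^{N^M}=2^{-o(b)}.
$$

If $\omega,\omega'$ differ in every position, their words are independent. Since $U$ is one-to-one, the volume bound for Hamming balls gives
$$
\mathbb P\big[\mathbf s^\omega,\mathbf s^{\omega'}\in\mathcal C,\ d_H(U(\mathbf s^\omega),U(\mathbf s^{\omega'}))\le(\tfrac12-\delta^2)b\big]\le\exp(-2\delta^4b).
$$
There are at most $N^{2M}$ pairs. For large $n$, some box therefore lies in $\mathcal G$ and contains no such close pair.

*Step 3: Conclusion.* On this box, define $f^{(t)}(\omega)=U_t(\mathbf s^\omega)$, with $\omega$ uniform, and let $a_t=\mathbb Ef^{(t)}$. Computing the mean label distance of two independent points gives
$$
\frac1b\sum_t2a_t(1-a_t)\ge(1-M/N)(\tfrac12-\delta^2).
$$
By Cauchy–Schwarz, $b^{-1}\sum_t|a_t-1/2|\le\delta$.

Since $V$ is constant on the box, the auxiliary receiver's output depends only on $E$ and $\omega_{E^c}$. By (7),
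$$
\mathrm{BER}+3\delta\ge\frac1b\sum_tD_{\varepsilon'}(f^{(t)})\ge\Gamma(\varepsilon')-\delta.
$$
Let $\delta\to0$ and use (8). ∎

### F. Achievability (Proofs of Theorem 1(b) and Proposition 1)

We use two random maps $\Phi:\mathcal C\to\{0,1\}^L$. In each, $\mathcal C$ consists of $2^L$ words of weight $K$, which we identify with their supports. The first is a Bernoulli group-testing design [22]. The second is a multiple-description code of the type in [11], [12].

*Design I.* Take $K=k$, $L=\lfloor\log_2\binom nk\rfloor$ and any $\mathcal C$. Draw independent bits $Z_{t,a}$ with $\mathbb P[Z_{t,a}=0]=2^{-1/k}$. Put $\Phi_t(\mathbf s)=\max_{a\in\mathbf s}Z_{t,a}$.

*Design II.* Fix a balanced $f$ of $M$ variables. Replacing each alphabet by the product of all of them, we may assume the variables are identically distributed. Take $K=M$ and $L=M\lambda$. A word selects one antenna in each of $M$ sections of size $2^\lambda$. Draw independent letters $Z_{t,a}$. Let $\Phi_t$ apply $f$ to the selected letters, in an order drawn uniformly and independently for each $t$.

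*Step 1: The output has nearly full entropy.* Fix $\mathbf s$. For $S\subseteq\mathbf s$, let $p_{t,S}$ be the conditional probability of the realized value $\Phi_t(\mathbf s)$, given the order and the letters in $S$. Put
$$
\xi_{t,S}=\log_2(2p_{t,S}),\qquad I_S=\sum_t\xi_{t,S}.
$$
The mean of $\xi_{t,S}$ is the mutual information between the bit and those letters, given the order. By symmetry, it depends only on $|S|$. It is convex in $|S|$ because the letters are independent, and it runs from $0$ to $1$. Hence $\mathbb EI_S\le L|S|/K$.

Also, $\xi_{t,S}\le1$ and $\mathbb E2^{-\xi_{t,S}}\le1$. These bounds give $\mathbb E\exp(\theta(\xi_{t,S}-\mathbb E\xi_{t,S}))\le\exp(C\theta^2)$ for $\theta\in[0,1]$. Independence over $t$ then gives, for $K\le L$,
$$
\mathbb E\max_S\big(I_S-L|S|/K\big)\le C\sqrt{KL}.
$$

Condition on the orders and the letters of $\mathbf s$. A word meeting $\mathbf s$ exactly in $S$ has the same image with probability $2^{I_S-L}$. There are at most $2^{L(1-|S|/K)+CK}$ such words. This is immediate in Design II. In Design I, it follows from $\binom{n-k}{j}\le(n/k)^j\exp(k)$.

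Sum over the $2^K$ sets $S$ and apply Jensen's inequality. For uniform $\mathbf s$, we obtain
$$
\mathbb E\big[L-H(\Phi(\mathbf s))\big]=\mathbb E\log_2|\Phi^{-1}(\Phi(\mathbf s))|\le C\sqrt{KL},
$$
where the entropy is computed for a fixed design.

*Step 2: Rounding to a labeling.* Marton's inequality couples $\Phi(\mathbf s)$, and hence $\mathbf s$, with a nearby uniform label. By the Birkhoff–von Neumann theorem, this coupling is a mixture of bijections. We can therefore choose a bijection $U$ for each design such that
$$
\frac1L\,\mathbb E\,d_H(U(\mathbf s),\Phi(\mathbf s))\le C(K/L)^{1/4}.\tag{16}
$$

*Step 3: Proposition 1.* Use Design I, where $K/L\to0$, and let $\psi$ be the same Bloom filter. Given $J,J'$, a bit of $\psi(\hat{\mathbf s})$ differs from the corresponding bit of $\Phi(\mathbf s)$ with probability
$$
\tfrac12+2^{-(k-J+J')/k}-2\cdot2^{-(k+J')/k}.
$$
Under Assumptions 3 and 4, $J/k\to\varepsilon$, so this converges to the right side of (5). Add (16) and select a design that is no worse than average. ∎

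*Step 4: Theorem 1(b).* Put $\lambda=\lfloor\log_2(n/k)-\sqrt{\log_2(n/k)}\rfloor$ and form $k$ disjoint sections of $2^\lambda$ antennas. Use Design II on each of $\lfloor k/M\rfloor$ groups of sections. Activate a fixed antenna in each leftover section. This labeling has full rate.

A given group receives a false alarm with conditional probability at most $J'M2^\lambda/(n-k)$, which tends to zero in probability. Its miss pattern converges to $M$ independent Bernoulli($\varepsilon$) variables.

The demapper makes the best guess of each $\Phi_t$ from the letters of the detected antennas. Averaged over the design, its error rate is $D_\varepsilon(f)+o(1)$. By (16), some design has $\mathrm{BER}\le D_\varepsilon(f)+o(1)$.

Finally, let $f$ approach the infimum in (2) sufficiently slowly with $n$. Together with part (a), this gives $\mathrm{BER}\to\Gamma(\varepsilon)$. ∎
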